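# When Pretraining Elects a Write-In: Sharp Limits on Unwritten Answers in Compressed Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressed language model can favor an answer that no author wrote. We ask how much probability one such *write-in* can receive at the exact cross-entropy optimum. On $k$-token answers, every model calibrated slot by slot stays below $1/e$. Log-linear models with interactions of order $r\ge2$ escape this cap because they are sensitive to wording. We prove that a habit of choosing synonyms, drawn independently of what authors mean, can steer the fitted distribution of meanings arbitrarily close to *any* distribution with the corpus's $r$-slot marginals. For jointly normalized models, the write-in ceiling is therefore exactly twice the degree-$r$ approximation error of OR, which is $1-\Theta(r^2/k)$ for $r\le\sqrt k$. For next-token models it is exponentially closer to certainty, at $1-e^{-\Theta(k/r^2)}$. Both ceilings vanish exactly when $r/\sqrt k\to\infty$. In a twelve-author example, wording alone reverses the outcome of alignment through a decoy absent from the corpus.

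## 1 Introduction: One Unwritten Answer, Three Ceilings

Redondo (2026) treats pretraining (Stage 1), preference fitting (Stage 2), and alignment (Stage 3) as one election. In that paper's checklist example, three authors each tick two of three boxes, and a factored model gives probability $8/27$ to the card with all three ticked. This card is a write-in, since nobody submitted it.

The example raises two questions. How large can a write-in's share be? And is that share determined by what the authors mean?

A small corpus previews both answers. Twelve authors fill eleven Y/N slots. Eleven of them each write a single N, in different slots, and the twelfth writes N everywhere. Fit a model with pairwise interactions, and give N many synonyms. If every author **sticks to one synonym**, the unwritten all-Y card gets almost **0%**. If every author **keeps varying the synonym** in a suitable way, it gets almost $25/36\approx$ **69.4%**. The opinions and their corpus shares are identical in the two cases.

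**Prior work and contributions.** Kalai and Vempala (2024) and Das and Srivastava (2026) bound total hallucinated mass from below under finite sampling. Zhang et al. (2024) obtain better-than-author behavior by lowering the temperature. Rohatgi et al. (2025) and Jiang et al. (2026) compare misspecified sequence learners with the best model in their class, and Riis (2026) maximizes the KL gap of an $n$-gram projection. We study the mass on a single answer, with infinite data and at temperature one.

Three older lines of work are closer to our methods. Approximate inclusion-exclusion determines how far two *arbitrary* distributions with equal low-order marginals can disagree on one outcome (Linial and Nisan 1990; Bogdanov et al. 2016), but does not say what a trained model selects. Maximum entropy is known to depend on representation (Halpern and Koller 2004); here the change of representation is only slotwise, and the model is refitted to all the refined marginals. Finally, we borrow top-down cancellation of monomials from universality proofs for hidden units (Younes 1996; Montúfar and Rauh 2017). Those proofs choose the weights by hand, whereas our variables are all observed and training chooses the weights.

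We establish four results: (1) a sharp $1/e$ law under calibration (Proposition 1); (2) a complete description of what wording can make a model learn (Theorem 1); (3) the exact ceiling for joint models and the sharp exponential order for next-token models (Theorems 2 and 3); and (4) an order-optimal binary construction, and an alignment reversal caused by a decoy of corpus share zero (Proposition 2, Corollary 1).

## 2 Calibrated Pooling: The $1/e$ Law

Fix a prompt. An answer is a string $y\in V_1\times\dots\times V_k$ over finite vocabularies, and the corpus is a distribution $p$ on answers. A *write-in* is an answer with $p(y)=0$. A prefix is *written* if it has positive probability under $p$.

Suppose $k$ authors each miss a different box. The factored model gives the full card $(1-1/k)^k$, which starts at $8/27$ for $k=3$ and rises to $1/e$. No calibrated model does better on any corpus.

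Call a left-to-right model $q$ *calibrated* if, for every slot $j$ and token $v$,
$$p\big(Y_j=v \,\big|\, q(v\mid Y_{<j})=c\big)=c$$
whenever the conditioning event has positive probability. This covers every model that predicts corpus frequencies given some slot-specific summary of the prefix. Examples include factored models, position-specific $n$-grams, and fitted Bayesian networks.

**Proposition 1 (Calibrated Ceiling).** *If $q$ is calibrated, every answer satisfies*
$$q(y)\le\Big(1-\frac{1-p(y)}{k}\Big)^{k}.$$
*A write-in therefore receives at most $(1-1/k)^k<1/e$, and this value is attained (Appendix A).*

Every author leaves a write-in at some first slot, and calibration makes the model pay for each of these departures.

## 3 Stage 1 Clones: Wording Decides What Marginals Leave Open

A function is *$r$-local* if it is a sum of functions that each read at most $r$ slots. Write $p\equiv_r g$ when $p$ and $g$ have equal marginals on all sets of at most $r$ slots. We study two standard fits.

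- The **joint fit** of order $r$ minimizes cross-entropy over the closure of $\{q\propto e^{f}: f\text{ is }r\text{-local}\}$. This is the Stage 1 projection of Redondo (2026), with $r$-local features.
- The **next-token fit** of order $r$ trains a separate softmax at each slot by teacher forcing. Each candidate token's logit is an $(r-1)$-local function of the prefix, and limits are again allowed.

We use their standard dual descriptions (Berger, Della Pietra, and Della Pietra 1996; Della Pietra, Della Pietra, and Lafferty 1997). The joint fit is the maximum-entropy $q$ with $q\equiv_r p$. On written prefixes, the next-token fit at slot $j$ is the conditional of the maximum-entropy law on slots $1,\dots,j$ that agrees with $p$ on the whole prefix and on every set of at most $r$ slots.

To separate meaning from wording, let meanings lie in a finite product $A=A_1\times\dots\times A_k$, with a reference symbol $0$ in each slot. For checklists, Y is $0$ and N is $1$.

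A *dialect* is a random dictionary $\xi$ assigning a tag $\xi_{j,c}$ from a finite set to each symbol $c\in A_j$. The symbol $0$ always has a single spelling. An author who means $z\sim p$ draws $\xi$ **independently of $z$** and writes the token $(z_j,\xi_{j,z_j})$ in slot $j$. Call the resulting corpus $p^\xi$. Each token displays its meaning, and the distribution of meanings is still $p$.

Table 1 shows the effect on four equal authors who write NYY, YNY, YYN, and NNN.

| Dialect for N | Wordings of a card with 0, 1, 2, 3 Ns | Fitted mass on YYY |
|---|---|---|
| One of 16 tags, always repeated | $1,16,16,16$ | $1/12$ |
| No synonyms | $1,1,1,1$ | $1/8$ |
| Four 3-valued tags, none repeated | $1,3^4,6^4,6^4$ | $1/7$ |
| Many 3-valued tags, none repeated | $1,3^n,6^n,6^n$ | $\to1/4$ |

*Table 1: One set of opinions, four pairwise joint fits.*

For next-token fits, the analogue of equal marginals is the following. Kernels $g_j(\cdot\mid x)$ on meanings are *admissible* if
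$$\sum_{x}p(x)\,\big[p(c\mid x)-g_j(c\mid x)\big]\,\phi(x)=0 \tag{1}$$
for every slot $j$, symbol $c\in A_j$, and $(r-1)$-local $\phi$. The sum runs over written prefixes of length $j-1$.

**Theorem 1 (Universality of Wording).** *Fix a corpus $p$ on $A$, an order $r\ge2$, and $\eta>0$. Distances are in total variation.*

***(a) Joint fits:*** *For every $g\equiv_r p$, some dialect brings the meaning distribution of the joint fit to $p^\xi$ within $\eta$ of $g$. Conversely, every dialect yields a meaning distribution that is $\equiv_r p$.*

***(b) Next-token fits:*** *For all admissible kernels $g_j$, some dialect has the following effect at all slots simultaneously. After every written prefix with meaning $x$, the next-token fit to $p^\xi$ predicts a next meaning whose law is within $\eta$ of $g_j(\cdot\mid x)$.*

***(c) Factored fits:*** *At order $1$, no dialect changes the fitted meaning distribution (Appendix A).*

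A maximum-entropy fit favors meanings that have many wordings. Rules about *pairs* of synonyms can make the number of wordings depend on *all* the slots in an essentially arbitrary way. The result is a failure of clone independence (Tideman 1987) that differs from the clone inflation in Redondo (2026), because here no stance gains any corpus share.

## 4 Write-In Ceilings: From Compression to Alignment

For $2\le r<k$, let $C_{\rm joint}(k,r)$ and $C_{\rm next}(k,r)$ be the suprema of the fitted probability of a write-in, over all vocabularies and corpora. For $C_{\rm next}$ we require every proper prefix of the write-in to be written, so nothing depends on extrapolation to unseen contexts.

| Model | Ceiling for $k\ge100r^2$ | Ceiling for $16\sqrt k\le r<k$ |
|---|---|---|
| Any calibrated model | $(1-1/k)^k$ | $(1-1/k)^k$ |
| Joint, order $r\ge 2$ | $1-\Theta(r^2/k)$ | $e^{-\Theta(r^2/k)}$ |
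| Next-token, order $r\ge 2$ | $1-e^{-\Theta(k/r^2)}$ | $e^{-\Theta(r^2/k)}$ |

*Table 2: Three ceilings. All implied constants are absolute.*

The governing quantity is the error in approximating OR by a polynomial:
$$E_{n,r}:=\min_{\deg P\le r}\ \max_{s\in\{0,\dots,n\}}\big|P(s)-\mathbb 1[s=0]\big|.$$
Its size is known:
$$2E_{n,r}=1-\Theta(r^2/n)\quad(1\le r\le\sqrt n),\qquad E_{n,r}=e^{-\Theta(r^2/n)}\quad(\sqrt n\le r<n). \tag{2}$$
The first estimate is due to Linial and Nisan (1990). The second restates the theorem that error $\varepsilon\in[2^{-n},1/3]$ needs degree $\Theta(\sqrt{n\ln(1/\varepsilon)})$ (Buhrman et al. 1999; de Wolf 2008), together with $E_{n,n-1}=2^{-n}$.

### 4.1 Joint Fits: The Worst Case Is Attained

In the twelve-author corpus, each slot shows N with probability $1/6$, and each pair shows NN with probability $1/12$. Consider a rival distribution that writes all Y with probability $25/36$ and otherwise places six Ns at random. It has the same statistics:
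$$\tfrac{11}{36}\cdot\tfrac{6}{11}=\tfrac16,\qquad \tfrac{11}{36}\cdot\tfrac{6\cdot5}{11\cdot10}=\tfrac1{12}.$$
By Theorem 1, wording can make training select the rival.

**Theorem 2 (Exact Joint Ceiling).** *For $2\le r<k$,*
$$C_{\rm joint}(k,r)=2E_{k,r}.$$
*In particular, $C_{\rm joint}(k,2)=1-k/\lfloor(k+1)^2/4\rfloor$, which is $\big(\frac{k-1}{k+1}\big)^2$ for odd $k$ (Appendix B).*

At order 1, marginals alone would permit $1-1/k$, and entropy maximization cuts this below $1/e$. From order 2 onward it gives no protection beyond the marginals. On 101 slots, adding pairwise interactions *raises* the ceiling from 36.6% to 96.1%.

### 4.2 Next-Token Fits: Departures Compound

A next-token fit balances its errors only on average over features. It can overlook authors who leave the write-in now, provided it makes offsetting errors on similar-looking authors who left earlier. One cohort can conceal a second cohort twice its size, which can in turn conceal a third.

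**Theorem 3 (Next-Token Ceiling).** *Let $2\le r<k$.*

***(a) Exponential approach to certainty:*** *The lower bound below always holds, and the upper bound holds for $k\ge50r^2$:*
$$\tfrac14\,e^{-555\,k/r^2}\ \le\ 1-C_{\rm next}(k,r)\ \le\ \frac1{2^{\lfloor k/(50r^2)\rfloor}-1}.$$

***(b) Decay past $\sqrt k$:*** *Always $C_{\rm next}(k,r)\ge E_{k-1,r-1}$. If $r\ge16\sqrt k$, then $C_{\rm next}(k,r)\le E_{k,\lfloor r/4\rfloor}^{\,2}$ (Appendix B).*

Thus a pairwise next-token model, trained to optimality on infinite data, can emit one unwritten answer with probability $1-e^{-\Omega(k)}$.

### 4.3 Binary Vocabularies: No Synonyms Needed

Theorem 1 uses large vocabularies. Confident write-ins also arise with two symbols per slot. The *two-hub graph* joins each of two slots to each of the other $k-2$ slots and has no further edges.

**Proposition 2 (Binary Ceiling).** *On $\{0,1\}^k$, as $k\to\infty$:*

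***(a) Any features:*** *A maximum-entropy fit matching any collection of corpus expectations gives each write-in at most $1-(1-o(1))\frac{\log_2k}{k}$.*

***(b) Pairwise features suffice:*** *For some corpus, the maximum-entropy fit matching the edge marginals of the two-hub graph gives a write-in at least $1-(16+o(1))\frac{\log_2k}{k}$ (Appendix C).*

Pairwise fits on trees are Bayesian networks and obey the $1/e$ law. The two-hub graph has treewidth two, and it already attains the worst order possible for any feature set.

### 4.4 Stages 2 and 3: A Decoy Nobody Wrote

We recall the decoy cliff (Redondo 2026, Theorem 2(b) and its proof). On a slate $\{a,b_1,b_2\}$, let $a$ beat each $b_i$ at rate $\alpha$ and let $b_1$ beat $b_2$ at rate $\gamma$, where $1/2<\alpha<\gamma<1$. Use a full-support pretrained distribution $m$ both to sample Bradley-Terry comparisons and to anchor the KL penalty. As the penalty vanishes, the policy concentrates on $a$ if $m(b_2)<\tau$ and on $b_1$ if $m(b_2)>\tau$, where
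$$\tau=\frac{\alpha-1/2}{\gamma-1/2}.$$
That paper's 45 raters have $\alpha=7/9$ and $\tau=25/37$.

Take the slate to be three classes of checklists. Class $b_2$ is the all-Y card, class $a$ holds the cards that begin with N, and class $b_1$ holds the rest. Raters judge only the class. None of our twelve authors writes $b_2$, but $25/36>25/37$.

| Stage 1 fit | Dialect | Corpus share of $b_2$ | $m(b_2)$ | Aligned winner |
|---|---|---|---|---|
| Factored | Any | 0 | $(5/6)^{11}\approx13.5\%$ | $a$ |
| Pairwise joint | Repeat | 0 | $\to0$ | $a$ |
| **Pairwise joint** | **Vary** | **0** | $\to\mathbf{69.4\%}$ | $\mathbf{b_1}$ |

*Table 3: Twelve authors and 45 raters, with cliff $\tau\approx67.6\%$. Limits are taken as the number of synonyms grows.*

**Corollary 1 (Wording Overturns Any Supermajority).** *Fix $1/2<\alpha<\gamma<1$, $r\ge2$, and $k>2r^2/(1-\tau)$. There is a corpus of meanings that never contains $b_2$, and there are two dialects, such that the order-$r$ joint fit leads alignment to elect $a$ under one dialect and $b_1$ under the other. Under a calibrated fit, no single write-in crosses a cliff $\tau\ge1/e$ (Appendix C).*

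## 5 Scope, Empirical Roadmap, and Implications

Our results have four limitations. They are worst-case statements about exact population optima at one prompt. Theorems 1–3 concern fixed local features, while transformers learn their features and share parameters across positions. The dialects are corpus-wide and obey hard rules, and their vocabularies grow as the tolerance shrinks. Finally, Proposition 1 caps individual strings and does not cap the total mass of a class of paraphrases. We have not optimized the constants in Theorem 3.

Two experiments would show how much carries over to small transformers. A *dialect swap* would train on the Repeat and Vary versions of the twelve-author corpus and compare the all-Y mass as capacity grows. A *calibration audit* would look for an unwritten string with probability above $1/e$. By Proposition 1, any such string certifies miscalibration against that prompt's corpus.

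For the social-choice reading of alignment, the consequence is that authors' opinions and shares do not determine the vote that pretraining casts. Once the model compresses with interactions, its vote also depends on how the opinions are phrased. An audit that counts stances in the corpus can therefore miss the decoy that decides the outcome.

## A Proofs for Sections 2 and 3

For a fixed answer $y$, set $u_0=1$ and
$$u_j:=p(Y_{\le j}=y_{\le j}),\qquad f_j:=u_{j-1}-u_j,\qquad h_j:=1-q(y_j\mid y_{<j}).$$
Thus $f_j$ is the corpus mass that first departs from $y$ at slot $j$. We have $\sum_jf_j=1-p(y)$ and $q(y)=\prod_j(1-h_j)$. Entropy $H$ is in nats.

**Proof of Proposition 1.** If $u_{j-1}=0$, then $f_j=0\le h_j$. Otherwise, the event $\mathcal E_j=\{q(y_j\mid Y_{<j})=1-h_j\}$ contains $\{Y_{<j}=y_{<j}\}$, and calibration gives
$$f_j\le p(\mathcal E_j,\ Y_j\ne y_j)=h_j\,p(\mathcal E_j)\le h_j.$$
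Hence $\sum_jh_j\ge1-p(y)$, and the AM-GM inequality gives the bound. The $k$-author example attains it. □

**Proof of Theorem 1.** Part (c) and the converse in (a) hold because matching token marginals also matches meaning marginals. The rest takes four steps.

*Step 1: Pairwise rules.* A *rule* specifies a set $U$ of slots, a nonzero symbol $c_j$ for each $j\in U$, a partition of $U$ into $m$ groups, and a palette size $d\ge m$. It draws a uniform injection from the groups into $\{1,\dots,d\}$. It then tags symbol $c_j$ in slot $j$ with the color of $j$'s group. Our dialects consist of finitely many independent rules, and a symbol's tag lists all the colors it receives.

Call a text *legal* if, for each rule, two displayed colors are equal exactly when their slots share a group. Legality is a conjunction of conditions on pairs of slots.

A restriction of a uniform injection is uniform. So, given the meaning $z$, the text is uniform on the legal texts with that meaning. Let $W(z)$ be their number. Each rule contributes
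$$\ell_d(s):=\ln\big[d(d-1)\cdots(d-s+1)\big]$$
to $\ln W(z)$, where $s$ counts the groups containing a slot with $z_j=c_j$. The same holds for prefixes, with $W(z_{\le j}):=W(z_{\le j},0,\dots,0)$.

*Step 2: Wording counts are arbitrary.* We claim that for every $F:A\to\mathbb R$ and $\delta>0$, there are a dialect and a 2-local $F_2$ with
$$\|\ln W-F-F_2\|_\infty\le\delta. \tag{3}$$

The monomials $\prod_{j\in U}\mathbb 1[z_j=c_j]$, with all $c_j\ne0$, form a basis for functions on $A$. A rule contributes only its own monomial and sub-monomials of it.

To find the top coefficient, let $o_1,\dots,o_m$ be the ORs of the indicators within the groups, so that $s=\sum_io_i$. Newton's formula gives
$$\ell_d(s)=\sum_{i=0}^m\Delta^i\ell_d(0)\binom si,$$
where $\Delta$ is the forward difference. Here $\binom si$ is the $i$th elementary symmetric polynomial in $o_1,\dots,o_m$. Only the term $i=m$ involves every slot of $U$.

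Since $\Delta\ell_d(s)=\ln(d-s)$, the mean value theorem for differences shows that for $m\ge2$ the top coefficient is
$$(-1)^{|U|-m}\,\Delta^m\ell_d(0)=(-1)^{|U|-m+1}\frac{(m-2)!}{(d-\zeta)^{m-1}}\quad\text{for some }\zeta\in(0,m-1).$$
When $|U|\ge3$, this is negative for $m=|U|$ and positive for $m=|U|-1$. In both cases it tends to zero as $d\to\infty$. Copies of a single rule can therefore approximate any prescribed top coefficient.

Process the monomials in order of decreasing degree, from $k$ down to $3$. For each, add rules until its coefficient in $\ln W-F$ is at most $\delta/|A|$ in absolute value. Later rules do not change that coefficient. The terms of degree at most two form $F_2$, which proves (3).

*Step 3: The fit in terms of meanings.* Fix $j\le k$ and a family $\mathcal H$ of subsets of $\{1,\dots,j\}$ that includes all sets of size at most two. Let $\mathcal F$ be the set of meaning laws on these slots that agree with $p$ on every member of $\mathcal H$. We claim that the maximum-entropy law agreeing with $p^\xi$ on $\mathcal H$ is $\hat g^{\,\xi}$, where
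$$\hat g=\arg\max_{g\in\mathcal F}\ \big\{H(g)+\mathbb E_g\ln W\big\}. \tag{4}$$

Indeed, let $Q$ agree with $p^\xi$ on $\mathcal H$. Its pair marginals force it onto legal texts, and its meaning law $g$ lies in $\mathcal F$. Hence $H(Q)\le H(g)+\mathbb E_g\ln W$, with equality exactly when $Q=g^\xi$. Conversely, each $g\in\mathcal F$ makes $g^\xi$ feasible, because the tokens in a set of slots depend only on the meanings in that set and on the independent dictionary. This proves the claim.

*Step 4: Steering.* Suppose $g'$ is a law such that $\ln W-\ln g'$ is within $\delta$ of a function whose expectation is constant on $\mathcal F$. This is needed only on points charged by some member of $\mathcal F$. The objective in (4) then equals $-\mathrm{KL}(\cdot\|g')$ plus a constant, up to error $\delta$. So for every $g\in\mathcal F$,
$$\mathrm{KL}(\hat g\|g')\le\mathrm{KL}(g\|g')+2\delta. \tag{5}$$

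For (a), take $j=k$ and let $\mathcal H$ consist of all sets of size at most $r$. Put $g'=(1-\delta)g+\delta\cdot\mathrm{uniform}$ and apply (3) to $F=\ln g'$. The right side of (5) is at most $2\delta-\ln(1-\delta)$. By Pinsker's inequality, $\hat g\to g$ as $\delta\to0$.

For (b), extend the kernels arbitrarily to unwritten prefixes and put $g_j'=(1-\delta)g_j+\delta\cdot\mathrm{uniform}$. Apply (3) once, to
$$F(z)=\sum_{i=1}^k\ln\frac{g_i'(z_i\mid z_{<i})}{g_i'(0\mid z_{<i})}.$$
For every $j$, the value $F(z_{\le j},0,\dots,0)$ equals $\ln g_j'(z_j\mid z_{<j})$ plus a function of $z_{<j}$.

Let $\mathcal H$ consist of the whole prefix $\{1,\dots,j-1\}$ and all sets of size at most $r$. Condition (1) says that $g(x,c):=p(x)g_j(c\mid x)$ lies in $\mathcal F$. Inequality (5) applies with $g'(x,c):=p(x)g_j'(c\mid x)$, so again $\hat g\to g$. The conditionals then converge on each of the finitely many written prefixes.

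Finally, under $\hat g^{\,\xi}$ the next meaning is independent of the prefix's tags given the prefix's meaning. The conclusion therefore holds for every written wording of $x$. □

**Verification of Table 1.** The laws with the corpus's pair marginals put $t/4$ on each card with an even number of Ns and $(1-t)/4$ on each other card. Let $W_s$ be the wording count for $s$ Ns. Maximizing (4) gives
$$\frac t{1-t}=\Big(\frac{W_0W_2^3}{W_1^3W_3}\Big)^{1/4}.$$
The four rows give $1/2$, $1$, $4/3$, and $(4/3)^{n/4}$, and YYY receives $t/4$. □

## B Proofs for Sections 4.1 and 4.2

The following lemma is standard (Nisan and Szegedy 1994; Bogdanov et al. 2016). We include its short proof for the constants.

**Lemma B.1 (Indistinguishable Pair).** *Let $1\le r<n$ and $\lambda:=1-2E_{n,r}$. Then $0<\lambda<1$ and $\lambda\le2r^2/n$. There are permutation-symmetric laws $\mu,\nu$ on $\{0,1\}^n\setminus\{0\}$, with disjoint supports, such that*
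$$\mu\equiv_r(1-\lambda)\delta_0+\lambda\nu. \tag{6}$$

*Proof.* Since $r<n$, we have $E_{n,r}>0$. Linear programming duality gives a signed measure on $\{0,\dots,n\}$ that has $\ell_1$ norm one, annihilates polynomials of degree at most $r$, and has mass $E_{n,r}$ at $0$. Spread its mass at $s$ uniformly over the words of weight $s$, and call the result $\psi$.

The average of an $r$-local function over words of weight $s$ is a polynomial in $s$ of degree at most $r$. So $\psi$ annihilates $r$-local functions. The two sides of (6) are $2\psi_-$ and $2\psi_+$. Equality of their one-slot marginals forces $\lambda>0$.

Let $P$ attain $E_{n,r}$ and put $M=\max_{[0,n]}|P'|$. Then $M\ge P(0)-P(1)\ge\lambda$. The range of $P$ on $[0,n]$ has length at most $1+2E_{n,r}+M=2-\lambda+M$. Markov's polynomial inequality gives $r^2/n\ge M/(2-\lambda+M)\ge\lambda/2$. □

**Proof of Theorem 2.** Let $P$ attain $E=E_{k,r}$, and let $S$ be the Hamming distance from the write-in $y$. Since $P(S)$ is $r$-local,
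$$q(y)\le\mathbb E_qP(S)+E=\mathbb E_pP(S)+E\le2E.$$

For the lower bound, apply Theorem 1(a) to the two sides of (6) with $n=k$, taking $\mu$ as the corpus. The meaning $0$ has exactly one wording. That wording is unwritten, and its fitted probability approaches $1-\lambda=2E$.

For $r=2$, put $M=\lfloor(k+1)^2/4\rfloor$. On $\{0,\dots,k\}$, the function $1-s(k+1-s)/M-\mathbb 1[s=0]$ takes values in $[0,1-k/M]$. It alternates between the two endpoints at $s=0,\ 1,\ \lfloor(k+1)/2\rfloor,\ k$. Chebyshev alternation gives $2E_{k,2}=1-k/M$. □

**Proof of Theorem 3: constructions.** By Theorem 1(b), it suffices to give a binary corpus and admissible kernels that assign the stated probability to $0^k$. The corpus must omit $0^k$ and contain all its proper prefixes. With two symbols, (1) only needs checking for $c=1$.

*The lower bound in (b).* Take $\psi$ from the proof of Lemma B.1 with parameters $(k-1,r-1)$. Draw the prefix $x$ from $|\psi|$, and write a final $1$ exactly when $\psi(x)>0$. Use the corpus conditionals as kernels for $j<k$, and let $g_k$ predict the opposite of the written symbol. The residual in (1) at slot $k$ is $\psi$, so the kernels are admissible. They give $0^k$ probability $\psi(0)=E_{k-1,r-1}$.

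*The right inequality in (a).* Let $B=\lfloor k/(50r^2)\rfloor$. The case $B=1$ is trivial, so assume $B\ge2$. Apply Lemma B.1 with parameters $(10r^2,r-1)$, so that $\lambda\le1/5$.

A *round* consists of five blocks of $10r^2$ slots. Let $\bar\mu$ place a $\mu$-word in one uniformly chosen block and zeros in the others, and define $\bar\nu$ likewise. These laws have disjoint supports, and each puts a $1$ in any given slot with probability at most $1/5$. Moreover,
$$\bar\mu\equiv_{r-1}(1-\lambda)\delta_0+\lambda\bar\nu.$$

The corpus has $B$ rounds and $B$ cohorts. Cohort $i$ has share $G_i=2^{i-1}/(2^B-1)$ and writes zeros before round $i$. In round $i$, half of it writes a $\bar\mu$-word and half writes a $\bar\nu$-word. This fixes the first-departure masses $f_j$. Within round $i$ they sum to $G_i$, and each is at most $G_i/5$.

After round $i$ the cohort writes zeros, with one exception. For each slot $j$ of round $i+1$, a portion of its $\bar\nu$-half with corpus mass $f_j\lambda/(1-\lambda)$ writes a $1$ at $j$. These portions are disjoint and independent of the $\bar\nu$-word. They exist because their total mass is at most $G_{i+1}/4=G_i/2$.

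In round 1, let the kernels be the corpus conditionals. For $j$ in round $i+1$, define $g_j(1\mid x)$ by three cases:

- If the first $1$ of $x$ lies in round $i+1$, use the corpus conditional.
- If $x$ is a prefix from the $\bar\mu$-half of cohort $i$, use $2f_j/((1-\lambda)G_i)$. This is at most $1$, since $f_j\le2G_i/5$.
- Otherwise, use $0$.

The residual $p(x)[p(1\mid x)-g_j(1\mid x)]$ vanishes unless $x$ is zero outside round $i$. On those prefixes, as a function of the word in round $i$, it equals
$$\frac{f_j}{1-\lambda}\Big[(1-\lambda)\delta_0+\lambda\bar\nu-\bar\mu\Big].$$
This annihilates $(r-1)$-local functions, so the kernels are admissible. After round 1 they never leave the all-zero prefix. The all-zero answer thus has probability $1-G_1=1-1/(2^B-1)$.

Finally, truncate at the last slot with $f_j>0$, so that every proper all-zero prefix is written. Then prepend constant zero slots to reach length $k$. Neither operation affects admissibility or the probability just computed.

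**Proof of Theorem 3: upper bounds on the ceiling.** Take any corpus, a write-in $y$, and the next-token fit $q$. For prefixes $x$ of length $j-1$, set
$$R_j(x):=p(x,\ Y_j\ne y_j)-p(x)\,q(Y_j\ne y_j\mid x).$$
The fit makes $R_j$ annihilate $(r-1)$-local functions. Also $R_j(y_{<j})=f_j-u_{j-1}h_j$.

Suppose $\phi_j$ is $(r-1)$-local, equals $1$ at $y_{<j}$, and is nonpositive elsewhere. Then
$$f_j-u_{j-1}h_j=\sum_{x\ne y_{<j}}R_j(x)\,|\phi_j(x)|\ \le\ \sum_{x\ne y_{<j}}p(x,\ Y_j\ne y_j)\,|\phi_j(x)|=:\kappa_j. \tag{7}$$
A text contributes to $\kappa_j$ only at slots where it differs from $y$. We choose $\phi_j$ so that repeated departures contribute little.

*Test polynomials.* For an integer $L\ge1$, let $m=\lceil2\sqrt L\rceil$ and let $T_m$ be the Chebyshev polynomial. Define the Fejér-type kernel $K$ and the detector $D$ by
$$K(s):=\frac{L\,[1-T_m(1-2s/L)]}{2m^2s},\qquad D(s):=1+(s-1)K(s).$$
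These are polynomials of degrees $m-1$ and $m$. Since $T_m'(1)=m^2$, we have $K(0)=1$ and $D(0)=0$. Since $|T_m|\le1$ on $[-1,1]$, for $1\le s\le L$ we have
$$0\le K(s)\le\frac1{4s},\qquad 1\le D(s)\le\frac54.$$

*The left inequality in (a), for $r\ge10$.* Put $L=\lfloor((r-2)/8)^2\rfloor\ge r^2/200$. Split the slots into consecutive blocks of length $L$, the last possibly shorter. For $j$ in block $i$, let $s$ count the prefix's departures from $y$ within block $i$, and let $s_{i'}$ count those in each earlier block $i'$. Set
$$\phi_j:=\Big(1-s-\sum_{i'<i}D(s_{i'})\Big)K(s)^3.$$
Its degree in the departure indicators is at most $4m-3\le8\sqrt L+1\le r-1$. It equals $1$ at $y_{<j}$ and is nonpositive elsewhere, so (7) applies.

Consider a text whose first departure lies in block $i-t$, with $t\ge0$. Along this text, apart from the prefix $y_{<j}$ itself, $|\phi_j|\le(s+\frac54t)K(s)^3$ throughout block $i$. Its departures in block $i$ occur at distinct values of $s$. Per unit of corpus mass, it therefore contributes at most
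$$\sum_{s=0}^{L-1}\Big(s+\tfrac54t\Big)K(s)^3\le\frac1{32}+\frac54\cdot\frac{33}{32}\,t\le\frac14+2t \tag{8}$$
to the sum of $\kappa_j$ over block $i$.

Let $G_i$ now denote the sum of $f_j$ over block $i$. By (7) and (8),
$$G_i\le\sum_{j\in\text{block }i}h_j+\sum_{t=0}^{i-1}\Big(\frac14+2t\Big)G_{i-t}.$$
Multiply by $16^{-(i-1)}$ and sum over $i$. Because
$$\sum_{t\ge0}\Big(\frac14+2t\Big)16^{-t}=\frac4{15}+\frac{32}{225}<\frac12$$
and $\sum_iG_i=1$, we obtain
$$\sum_jh_j\ \ge\ \frac12\sum_i16^{-(i-1)}G_i\ \ge\ \frac12\,16^{-k/L}\ \ge\ \frac12\,e^{-555k/r^2}.$$
The claim follows from $q(y)\le e^{-\sum_jh_j}$ and from $1-e^{-x}\ge x/2$ on $[0,1]$.

*The left inequality in (a), for $r<10$.* Testing $R_j$ against the constant function gives $f_j\le h_j+(1-u_{j-1})$. Hence $1-u_j\le2(1-u_{j-1})+h_j$. Since $u_k=0$, this gives $\sum_jh_j\ge2^{1-k}\ge e^{-555k/r^2}$, and we conclude as before.

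*The upper bound in (b).* Use a single block, with $L=k$. Let $P$ attain $E=E_{k,\lfloor r/4\rfloor}\le1/2$, and take
$$\phi_j=(1-s)\,K(s)^3\,\big(P(s)/P(0)\big)^2.$$
Its degree is at most $1+6\sqrt k+r/2\le r-1$, and it has the signs required for (7). The last factor is at most $4E^2$ for integers $1\le s\le k$. So (8) with $t=0$ gives $\sum_j\kappa_j\le E^2$.

By (7), $u_j\ge u_{j-1}(1-h_j)-\kappa_j$. Iterating yields $0=u_k\ge q(y)-E^2$. □

## C Binary and Decoy Proofs

**Proof of Proposition 2. (a)** Write $q(y)=1-\varepsilon$. Entropy cannot increase along the feasible segment from $q$ toward $p$, so $H(q)\ge-\mathbb E_p\ln q$. Every written answer has fitted probability at most $\varepsilon$. Therefore
$$\ln(1/\varepsilon)\le H(q)\le\ln2+\varepsilon k\ln2,$$
which implies $\varepsilon\ge(1-o(1))(\log_2k)/k$.

**(b)** Take $k$ large and set
$$n=\Big\lfloor\frac{k-2}{1+2\log_2k}\Big\rfloor,\qquad n'=k-2-n,\qquad \delta=k^{-2},\qquad \eta=\frac1{n-1}.$$
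Call the hubs $s,t$ and the leaves $x_1,\dots,x_n,x_1',\dots,x_{n'}'$. Define
$$q=\frac1Z\,\theta_1^{\,s}\,\theta_2^{\,t}\prod_{i\le n}\delta^{(1-s-t)x_i}\prod_{i\le n'}\delta^{(1-t)x_i'}\,\mathbb 1[sx_i'=0],$$
where $\theta_1=4\eta\,2^{-n}$ and $\theta_2=4\eta\,2^{-n-n'}$.

The hub state $00$ has unnormalized weight $(1+\delta)^{k-2}\le e^{1/k}$. States $01$ and $10$ each have weight $4\eta$. State $11$ has weight $16\eta^2(1+k^2)^n2^{-2n-n'}\le16\eta^2$, because $2^{n'}\ge k^{2n}$. Thus $Z\le2$ for large $k$, and
$$q(0)=1/Z\ge1-(16+o(1))(\log_2k)/k.$$

To build the corpus, start from the three-way tables of $q$ on $(s,t,\text{leaf})$. Add $\eta(-1)^{s+t}$ to the cells with $x_i=1$ in each unprimed table, and to the cells with $x_i'=0$ in each primed table. Every decreased cell had mass at least $2\eta/Z\ge\eta$, so the tables remain nonnegative. All hub-leaf marginals are unchanged, and the new tables share one hub marginal. Any coupling of the leaves given the hubs therefore defines a corpus with the edge marginals of $q$.

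Given $s=t=0$, each event $\{x_i=1\}$ now has probability at least $\eta/(1+\eta)=1/n$. Couple these $n$ events so that at least one always occurs. The resulting corpus omits $0$.

Finally, any $q'$ with these edge marginals is supported within the support of $q$ and satisfies $\mathbb E_{q'}\ln q=\mathbb E_q\ln q$. Hence $H(q')\le-\mathbb E_{q'}\ln q=H(q)$, so $q$ is the fit. □

**Verification of Table 3.** Let $S$ count the Ns, and use (4). The entropy term there lies in $[0,11\ln2]$.

*Repeat* is one rule with all eleven slots in a single group and palette size $d$. Then $\ln W=\mathbb 1[S>0]\ln d$. Comparing $\hat g$ with the corpus in (4) gives $\hat g(0)\le11\ln2/\ln d\to0$.

*Vary* consists of $n$ rules, each with eleven singleton groups and palette size $11$. Then $\ln W=n\,\ell_{11}(S)$, where $\ell_{11}(s)=\ln\Gamma(12)-\ln\Gamma(12-s)$ has negative third derivative on $[0,11]$.

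Let $Q$ be the quadratic interpolating $\ell_{11}$ at $0,6,7$. By the interpolation remainder formula, $Q(s)-\ell_{11}(s)$ has the sign of $s(s-6)(s-7)$. It is therefore positive at every other integer in $[0,11]$. The expectation of $Q(S)$ is fixed by the pair marginals, and the rival law of Section 4.1 lives on $S\in\{0,6\}$. Comparing with that law in (4) gives
$$\mathbb E_{\hat g}\big[Q(S)-\ell_{11}(S)\big]\le\frac{11\ln2}{n}.$$
So the mass outside $S\in\{0,6,7\}$ vanishes as $n\to\infty$. The matched moment $\mathbb E(S-6)(S-7)=175/6$ then forces $42\,\hat g(0)\to175/6$, that is, $\hat g(0)\to25/36$.

A maximum-entropy law charges every point charged by any feasible law. All three classes thus have positive mass, and the decoy cliff gives the listed winners for all sufficiently large $d$ and $n$. □

**Proof of Corollary 1.** Take the corpus $\mu$ from Lemma B.1 with $n=k$. It omits $b_2=\{0\}$, and $1-\lambda\ge1-2r^2/k>\tau$. Apply Theorem 1(a) once to each side of (6). This gives one dialect with $m(b_2)<\tau$ and another with $m(b_2)>\tau$.

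The law $\mu$ is symmetric, lives on nonzero words, and has a $1$ in the first slot with probability in $(0,\lambda]$. It therefore charges both $a$ and $b_1$. The right side of (6) charges $b_2$. Both fits consequently have full support on the three classes, and the decoy cliff applies. The last claim is Proposition 1. □
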